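# On the Forgetting Curve of Gradient Descent for Neural Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

A network that keeps receiving new tasks eventually cannot hold them all. We determine what it then remembers, for one-hidden-layer quadratic networks trained by gradient descent with the hinge loss on orthogonal XOR-cluster tasks in dimension $d$. Earlier guarantees for this model concern short task sequences in the kernel regime, where forgetting vanishes. We prove that on long sequences training reaches a unique stationary state, and we give the limiting train and test error of every task as a closed-form function of its age. The shape of this forgetting curve changes at width $m\asymp d^2$. For $m\gg d^2$, the signal-to-noise ratio of a task decays exponentially with age. As $m/d^2$ becomes small, the curve approaches a power law with exponent one. At equal accuracy on the newest task, a wider network is better on recent tasks and strictly worse on old ones. The nonlinearity of the loss is essential: with the linear loss, every task falls to chance level, including the newest.

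## 1 Introduction

### 1.1 Motivation

Taheri, Ghosh and Mazumdar [1] gave closed-form forgetting bounds for a quadratic network trained sequentially on $K$ orthogonal XOR-cluster tasks. With $n$ samples and $T$ steps of size $\eta$ per task, they bound the train-time forgetting of task $k$ by
$$
\widetilde O\Big(\eta T\frac{\sqrt{K-k}}{d\sqrt n}+\eta T\frac{\sqrt{K-k}}{d^2\,\mathrm{polylog}(d)}+\eta^2T^2\frac{K^2}{\sqrt m}\Big).
$$
More data removes the first term and more neurons remove the third. Neither removes the second. It comes from the noise around the cluster means, and it stops being small after poly-logarithmically many tasks. Their analysis also keeps all margins in the linear part of the hinge loss, which is no longer possible once enough tasks have accumulated.

We ask what happens if the tasks keep coming. *Which tasks does an overloaded network retain, and how does its error on a task depend on the age of that task?*

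Write the noise level as $\sigma=s/\sqrt d$ and measure age in units of $s^{-4}$ tasks. We show that the error at age $z$ converges to the Gaussian tail $Q(r(z))$, where
$$
r(z)=\frac{\rho}{\cosh\frac{4\rho^2z}{1+S}+S\sinh\frac{4\rho^2z}{1+S}}. \tag{1}
$$
Here $\rho$ is the signal-to-noise ratio of the newest task, and $S\ge1$ measures feature learning. The two ends of this family are
$$
r(z)=\rho\,e^{-2\rho^2z}\quad(S=1),\qquad\qquad r(z)=\frac{\rho}{1+4\rho^2z}\quad(S\to\infty).
$$

**Techniques and Contributions.** The inputs of a new task have noise along the means of all earlier tasks. Stored tasks therefore add variance to the new margins, and the hinge loss responds by shrinking them. The effect is of order $s^4$ per task, so we must follow training over a diverging number of tasks with a non-smooth loss.

Two arguments make this possible. First, a Fourier formula for the gradient shows that, in suitable coordinates, deviations from a diagonal trajectory do not expand to first order. Errors thus accumulate polynomially in $K$. Second, the diagonal trajectory leads to a nonlinear integral equation, for which we prove a maximum principle that rules out persistent oscillations. Our contributions are as follows.

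- We derive the curve (1) for discrete gradient descent with finite samples and finite width (Theorem 2.1). For poly-logarithmic $K$ it needs $n=\widetilde O(d^2)$ samples and holds for widths $m=\Omega(d^2)$. The bounds of [1] require $m=\widetilde\Omega(d^8K^4)$.
- We show that width moves the curve between an exponential and a power law, and that two curves with the same initial value cross exactly once (Theorem 2.2).
- We compute the largest number of tasks retained at a target error, over all training horizons, at both ends of the family (Corollary 2.3).
- We show that with the linear loss an overloaded network retains nothing (Proposition 2.4).

### 1.2 Related Works

The closest work is [1], whose network, algorithm and data we use. Other rigorous results bound forgetting in linear regression [2], study convergence for homogeneous networks [3], or use algorithmic stability [4]. They do not determine the error as a function of task age for a nonlinear network.

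Wider networks have been observed to forget less [5]. Graldi et al. [6] attribute this to laziness, using experiments and mean-field equations for a fixed number of tasks. Shan et al. [7] develop a Gibbs theory of wide networks and find that long-term forgetting is well fitted by an exponential. Davidson and Mozer [8] fit both exponential and power-law curves to trained networks. In the feature model of [9], features absent from later tasks are protected unless the optimizer adds weight decay. In our setting input noise supplies the decay, in line with the classical link between noise and regularization [10].

Forgetting curves have a long history in memory research. An overloaded Hopfield network loses all its patterns. *Palimpsest* rules avoid this by discounting old patterns, for example exponentially [11, 12]. Murray and Escola [13] calculate the forgetting curve of a perceptron. Human forgetting is often better described by a power law [14], which synaptic models reproduce using hidden variables with many time scales [15, 16]. Here both shapes come from unmodified gradient descent. To our knowledge, this is the first proof of such a transition for a nonlinear network.

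Three ingredients are borrowed. The function $\sinh$ is known to interpolate between kernel and rich training of quadratic parameterizations [17]. Unneeded directions in such models are known to decay polynomially [18]. Lemma B.2 is a version of the Kaluza–Miller positivity property of log-convex kernels [19, 20].

### Notation

We write $q$ and $Q$ for the density and upper tail of a standard normal variable. For matrices, $\|\cdot\|$ is the operator norm and $\|\cdot\|_F$ the Frobenius norm. Limits are taken as $d\to\infty$ unless stated otherwise.

## 2 Main results

### 2.1 Problem Setup

#### 2.1.1 Sequential Gradient Descent on a Quadratic Network

The network is
$$
\Phi(w,x)=\frac1{\sqrt m}\sum_{i=1}^m a_i\frac{(x^\top w_i)^2}{2}.
$$
Half of the fixed signs $a_i$ equal $+1$ and half equal $-1$. The weights $w_i$ are initialized independently from $\mathcal N(0,I_d)$. The loss is $f(u)=\max\{1-u,0\}$, with the convention $f'(1)=0$.

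For $k=1,\dots,K$ in turn, we take $T$ full-batch gradient steps of size $\eta$ on the empirical loss $\widehat F_k$ of $n$ independent samples from task $k$. We write $w^{(k)}$ for the weights after task $k$, $F_k$ for the population loss, and $\mathrm{Err}_k(w)=\Pr(y\Phi(w,x)\le0)$ for the test error on task $k$. Train-time and test-time forgetting are
$$
\mathcal F^{\rm tr}_{k,K}=\widehat F_k(w^{(K)})-\widehat F_k(w^{(k)}),\qquad \mathcal F^{\rm ts}_{k,K}=F_k(w^{(K)})-F_k(w^{(k)}).
$$

#### 2.1.2 XOR Cluster Tasks beyond Capacity

In task $k$ the label $y$ is uniform on $\{\pm1\}$, and
$$
x\sim\tfrac12\mathcal N(\mu^k_y,\sigma^2I_d)+\tfrac12\mathcal N(-\mu^k_y,\sigma^2I_d).
$$
The $2K$ means are orthogonal and have norm $1/\sqrt d$. We set $\sigma=s/\sqrt d$ and $N=s^{-4}$.

**Assumption 1.** As $d\to\infty$,
$$
s\to0,\qquad \frac KN\to\infty,\qquad \frac{2d}{\sqrt m}\to\gamma\in[0,\infty),\qquad \frac{\eta T}{d^2}\to\tau\in(0,\infty).
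$$
Moreover, $\eta\le\sqrt d$, $K\le d^{1/12}$ and $n\ge K^{30}d^2\log d$.

The exponents of $K$ are not optimized. The assumption allows the scaling of [1], in which $s=\log^{-c}d$ and $K$ is poly-logarithmic. It also allows polynomially many tasks.

#### 2.1.3 A Decomposition of the Margin

The proofs show that the margin $y\Phi$ on each task is asymptotically normal. Its mean is an *amplitude* $\lambda$ specific to the task. Its variance is an *interference* level $V$ shared by all tasks.

For $V>0$, let $\lambda_V(t)$ solve
$$
\dot\lambda=\frac12\sqrt{1+\gamma^2\lambda^2}\;Q\Big(\frac{\lambda-1}{\sqrt V}\Big),\qquad\lambda(0)=0, \tag{2}
$$
and define
$$
\Lambda(V)=\lambda_V(\tau),\qquad \kappa(V)=\frac2{\sqrt V}\int_0^\tau q\Big(\frac{\lambda_V(t)-1}{\sqrt V}\Big)dt. \tag{3}
$$
We will see that a new task is stored with amplitude $\Lambda(V)$, while older tasks are erased at a rate set by $\kappa(V)$. Storage and erasure balance when
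$$
\kappa(V)\,V=\frac{4\Lambda(V)^2}{1+\sqrt{1+\gamma^2\Lambda(V)^2}}. \tag{4}
$$

### 2.2 Train and test-time forgetting curves

All proofs are in the appendix.

**Theorem 2.1 (Forgetting curve).** *Equation (4) has a unique solution $V_*>0$. Define $r$ by (1) with*
$$
\rho=\frac{\Lambda(V_*)}{\sqrt{V_*}},\qquad S=\sqrt{1+\gamma^2\Lambda(V_*)^2}.
$$
*Under Assumption 1,*
$$
\max_{k\le K}\Big|\mathrm{Err}_k(w^{(K)})-Q\Big(r\Big(\frac{K-k}{N}\Big)\Big)\Big|\longrightarrow0\quad\text{in probability}.
$$
*The same holds for the training error. If $(K-k)/N\to z<\infty$, then both $\mathcal F^{\rm tr}_{k,K}$ and $\mathcal F^{\rm ts}_{k,K}$ converge in probability to $\ell(r(z))-\ell(\rho)$, where $\ell(r)=\int f\big(\sqrt{V_*}\,(r+u)\big)q(u)\,du$.*

The error on the newest task stays at $Q(\rho)<1/2$, however large $K/N$ is. The parameter $S$ is the factor by which the tangent kernel has grown at the cluster means of that task. Hence the network is outside the kernel regime whenever $\gamma>0$.

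**Remark (Forgetting with unlimited samples and width).** The limit $\ell(r(z))-\ell(\rho)$ is positive for every $z>0$, and Assumption 1 puts no upper bound on $n$ or $m$. With $s=\log^{-c}d$, the theorem applies already to $K=\lceil\log^{4c+1}d\rceil$ tasks. The vanishing-forgetting conclusion of [1] should therefore be read with $K$ small relative to the poly-logarithmic factor in its middle term.

**Theorem 2.2 (Role of width).**

*(a) For each $\gamma$, the map $\tau\mapsto\rho$ is an increasing bijection of $(0,\infty)$. For fixed $\rho$, the parameter $S$ is strictly increasing in $\gamma$.*

*(b) If $\gamma=0$, that is, $m\gg d^2$, then $r(z)=\rho e^{-2\rho^2z}$.*

*(c) As $\gamma\to\infty$ we have $S\to\infty$, both for fixed $\tau$ and uniformly for $\rho$ in compact subsets of $(0,\infty)$. For all $z\ge0$,*
$$
\frac1{\cosh\frac{4\rho^2z}{1+S}}\;\le\;\frac{r(z)}{\rho/(1+4\rho^2z)}\;\le\;1+\frac1S .
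$$

*(d) Let $\gamma_1<\gamma_2$, with training horizons chosen to give the same $\rho$. There is $z_\times\in(0,\infty)$ such that $r_1>r_2$ on $(0,z_\times)$ and $r_1<r_2$ on $(z_\times,\infty)$.*

By (c), the power law holds up to ages of order $S/\rho^2$. By (d), whether a wider network forgets less depends on the age at which it is tested. For example, at $\rho=3$ formula (1) gives the following errors.

| Age $z$ | $0$ | $1/36$ | $2/9$ |
|---|---|---|---|
| Exponential curve ($S=1$) | 0.13% | 3.4% | 47.8% |
| Power-law curve ($S\to\infty$) | 0.13% | 6.7% | 36.9% |

Next fix a target error $Q(r_0)$ with $r_0>0$. Let $z_0$ solve $r(z_0)=r_0$, with $z_0=0$ if $\rho\le r_0$. The network meets the target on its last $(z_0+o(1))N$ tasks.

**Corollary 2.3 (Memory span).** *If $\gamma=0$, then $\sup_\tau z_0=1/(4e\,r_0^2)$. As $\gamma\to\infty$, $\sup_\tau z_0\to1/(16r_0^2)$. For every $\gamma$, $z_0\to0$ as $\tau\to\infty$.*

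For comparison, a network that stores a prescribed set of tasks with equal amplitudes, and nothing else, meets the target on about $N/(4r_0^2)$ tasks. Gradient descent retains a fraction $1/e$ or $1/4$ of this number without knowing when it will be tested. The factor $1/e$ arises from the same optimization as in exponentially weighted Hebbian memories, cf. [11, 12].

### 2.3 Continual learning with the linear loss

In the regime analyzed in [1], the hinge loss can be replaced by its linear part. Beyond capacity the two losses behave differently.

**Proposition 2.4 (Loss of all tasks).** *Under Assumption 1, if training uses $f(u)=1-u$, then $\max_{k\le K}|\mathrm{Err}_k(w^{(K)})-\frac12|\to0$ in probability.*

The linear loss never erases a task, so interference grows without bound. Erasure is what allows the hinge-trained network to keep learning.

## 3 Conclusions and Future Work

Sequential gradient descent turns an overloaded quadratic network into a stationary memory whose forgetting curve has two parameters. Feature learning replaces exponential decay by a power law over a range of ages that grows as the width decreases.

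Our result is asymptotic and gives no convergence rate. The pure power law is obtained by letting $\gamma\to\infty$ after $d\to\infty$, and we make no claim for widths polynomially smaller than $d^2$. Such widths, other losses and activations, and recurring tasks remain open.

# Appendix

Appendix A shows that the network stays close to a diagonal quadratic form. Appendix B studies the limiting integral equation and is independent of Appendix A. Appendix C combines them to prove Theorem 2.1. Appendix D proves the remaining statements.

## A Reduction to diagonal dynamics

Put
$$
\gamma_d=\frac{2d}{\sqrt m},\qquad h=\frac{\eta}{d^2},\qquad \epsilon=K^{-3},\qquad \delta=K^{-6},\qquad \mathrm{sh}(\theta)=\frac{\sinh(\gamma_d\theta)}{\gamma_d}.
$$
For large $d$, Assumption 1 gives $d^{-1/2}\le\delta$, $s^{-4}\le K$ and $h\le d^{-3/2}$. Also $hT\to\tau$.

Constants may depend on $\gamma$ and $\tau$. All error terms are uniform over iterations, tasks and coordinates. The symbol $\|\cdot\|_*$ stands for either the operator norm or the Frobenius norm. In this appendix a prime denotes the value after one gradient step.

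### A.1 Matrix form and concentration

Rotate coordinates so that $\sqrt d\,\mu^k_+=e_{2k-1}$ and $\sqrt d\,\mu^k_-=e_{2k}$, and let $\xi=\sqrt d\,x$. Only $\xi\xi^\top$ matters, so in class $y$ of a given task we may take $\xi\sim\mathcal N(e_{j(y)},s^2I)$, where $j(y)$ is the coordinate of that class.

Split the coordinates into $2K+1$ *blocks*: the singletons $1,\dots,2K$, and block $0$ containing all the others. Define
$$
P_\pm=\frac2m\sum_{i:\,a_i=\pm1}w_iw_i^\top,\qquad M=\frac{P_+-P_-}{2\gamma_d}.
$$
Then $\Phi=\xi^\top M\xi$. Let $Y=y\,\xi^\top M\xi$ be the margin. A gradient step is exactly
$$
P_\pm'=\Big(I\mp\frac{\gamma_dh}2\widehat G\Big)P_\pm\Big(I\mp\frac{\gamma_dh}2\widehat G\Big),\qquad \widehat G=-\widehat{\mathbb E}\big[y\mathbf 1_{Y<1}\xi\xi^\top\big], \tag{5}
$$
where $\widehat{\mathbb E}$ averages over the current training set. With $W=\xi\xi^\top-s^2I$, write
$$
\widehat G=\widehat\beta I+\widehat R,\qquad \widehat\beta=-s^2\,\widehat{\mathbb E}[y\mathbf 1_{Y<1}],\qquad \widehat R=-\widehat{\mathbb E}[y\mathbf 1_{Y<1}W].
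$$
Let $\beta$ and $R$ be the population versions, and let $p_y=\Pr(Y<1\mid y)$. Then $\beta=s^2(p_--p_+)/2$.

For symmetric $A$ with $\|A\|_F\le1$, we have $\mathbb E\langle A,W\rangle^2\le1+4s^2+2s^4$. Hence $\|R\|_F\le C$.

**Lemma A.1.** *With probability $1-o(1)$ the following hold.*

*(i) At initialization, $\|P_\pm-I\|\le C\gamma_d/\sqrt d$ and $|\operatorname{tr}M|\le1$. The off-diagonal part of the block $M_{00}$ has Frobenius norm at least $0.4$.*

*(ii) For every task and every symmetric $M$, we have $\|\widehat R-R\|_F\le\delta$ and $|\widehat\beta-\beta|\le s^2\delta$. The empirical and population distribution functions of $Y$ differ by at most $\delta$.*

*Proof.* (i) The first claim is the standard bound $C\sqrt{d/m}$ for a Gaussian sample covariance [22]. The trace has mean zero and variance $O(1/d)$. Each off-diagonal entry of $M$ has second moment $1/(4d^2)$ and fourth moment $O(d^{-4})$, and entries with disjoint indices are independent. Their sum of squares over block $0$ thus has mean $1/4-o(1)$ and variance $O(1/d)$.

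(ii) We use two known inequalities. For independent positive semidefinite $p\times p$ matrices $A_i$,
$$
\mathbb E\Big\|\sum_i A_i\Big\|\le2\Big\|\sum_i\mathbb EA_i\Big\|+C\log(2p)\,\mathbb E\max_i\|A_i\|
$$
by [21]. For a class of events of VC dimension $v$, the expected uniform deviation of empirical probabilities is at most $C\sqrt{v/n}$ [22].

Apply the first inequality to the matrices $\mathrm{vec}(W)\mathrm{vec}(W)^\top/n$. It gives
$$
\mathbb E\sup_{\|A\|_F\le1}\widehat{\mathbb E}\langle A,W\rangle^2\le C+\frac{C(\log d)(d+\log n)^2}{n}\le C.
$$
Clip $y\langle A,W\rangle$ to $[-u,u]$. This changes it by at most $\langle A,W\rangle^2/u$. The clipped variable times $\mathbf 1_{Y<1}$ equals
$$
\int_0^u\big(\mathbf 1_{Y<1,\;y\langle A,W\rangle>v}-\mathbf 1_{Y<1,\;y\langle A,W\rangle<-v}\big)\,dv.
$$
These events are intersections of two half-spaces in the variable $(y\xi\xi^\top,y)$, so their VC dimension is $O(d^2)$. Taking $u=(n/d^2)^{1/4}$,
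$$
\mathbb E\sup_M\|\widehat R-R\|_F\le\frac{Cud}{\sqrt n}+\frac Cu\le CK^{-7.5}.
$$
The VC inequality gives the same bound directly for $|\widehat\beta-\beta|/s^2$ and for the distribution functions. By Markov's inequality and a union bound over tasks, (ii) fails with probability $O(K^{-1/2})$. ∎

From now on we work on this event, and all arguments are deterministic. In particular, $\|\widehat G\|\le C$.

### A.2 The gradient near a diagonal matrix

Let $\Delta(M)$ be the Frobenius distance from $M$ to the matrices of rank at most eight. Fix a class $y$, write $e=e_{j(y)}$, and put $B=(I-2i\omega s^2yM)^{-1}$ for real $\omega$. Completing the square gives
$$
\varphi_y(\omega):=\mathbb E[e^{i\omega Y}\mid y]=\det(B)^{1/2}\exp\big(i\omega y\,e^\top MBe\big), \tag{6}
$$
$$
\mathbb E[e^{i\omega Y}\xi\xi^\top\mid y]=\varphi_y(\omega)\big(s^2B+Bee^\top B\big). \tag{7}
$$
The square root in (6) is taken eigenvalue by eigenvalue.

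Sort the eigenvalues $m_j$ of $M$ by decreasing modulus and group them by $j$ modulo $8$. Each group has sum of squares at least $\Delta^2/8$. Therefore
$$
|\varphi_y(\omega)|\le\prod_j(1+4\omega^2s^4m_j^2)^{-1/4}\le\big(1+\tfrac12\omega^2s^4\Delta^2\big)^{-2}. \tag{8}
$$
It follows that $\int|\varphi_y|\le C/(s^2\Delta)$ and $\int|\omega\varphi_y|\le C/(s^2\Delta)^2$. We write
$$
\mathcal I_y[\,\cdot\,]=\frac1{2\pi}\int e^{-i\omega}\varphi_y(\omega)(\,\cdot\,)\,d\omega.
$$

**Lemma A.2.** *Let $M=D+E$, where $D$ is diagonal with a constant value $D_j$ on each block $j$. Suppose $\Delta(M)\ge c_0>0$. Then $R=R^\circ+\mathcal G(E)+\mathcal E$, with the following properties. Constants depend on $c_0$.*

*(i) $R^\circ$ is diagonal. On each block $j$ outside the current task it equals $\nu_jD_j$, where $0\le\nu_j\le Cs^2/\Delta$.*

*(ii) $\mathcal G(E)_{jl}=g_{jl}E_{jl}$ for scalars $0\le g_{jl}=g_{lj}\le C$. Also $g_{00}\le Cs^2$ and $\|\mathcal G(E)\|_*\le C\|E\|_*$.*

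*(iii) $\|\mathcal E\|_*\le C\|E\|\,\|E\|_*$.*

*In addition, $R_{j(y)j(y)}=-yp_y/2+O(s)$.*

*Proof.* The function $v\mapsto\mathbb E[(W-ee^\top)\mathbf 1_{Y<v}\mid y]$ is continuous and integrable, because $W-ee^\top$ is centered. Fourier inversion at $v=1$ and (7) give
$$
R=\frac12\sum_y y\Big(-p_y\,ee^\top+\mathcal I_y\Big[\frac{s^2(B-I)+Bee^\top B-ee^\top}{i\omega}\Big]\Big). \tag{9}
$$
Let $\bar B=(I-2i\omega s^2yD)^{-1}$, with block values $\bar B_j$. Both $B$ and $\bar B$ have norm at most one, and
$$
B=\bar B+2i\omega s^2y\,\bar BE\bar B+(2i\omega s^2)^2\,\bar BE\bar BEB.
$$
Substitute this into (9), keeping $\varphi_y$ and $p_y$ at their true values. The terms of order zero in $E$ are diagonal. They and the terms of order one give
$$
\nu_j=s^4\sum_y\mathcal I_y[\bar B_j],\qquad g_{jl}=s^2\sum_y\mathcal I_y\Big[\bar B_j\bar B_l\big(s^2+\bar B_{j(y)}(\mathbf 1_{j=j(y)}+\mathbf 1_{l=j(y)})\big)\Big]. \tag{10}
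$$
Now $\bar B_j$ is the characteristic function of $s^2yD_j\chi^2_2$. Applying $\mathcal I_y$ to a product of such factors therefore gives the density at $1$ of a sum of independent variables. This proves that $\nu_j$ and $g_{jl}$ are nonnegative.

The upper bounds in (i) and (ii) follow from $\|\bar B\|\le1$ and the bound on $\int|\varphi_y|$. Since $\|B-\bar B\|_*\le2|\omega|s^2\|E\|_*$, the remaining terms of the numerator in (9) have norm at most $C\omega^2s^4\|E\|\|E\|_*$. The bound on $\int|\omega\varphi_y|$ then gives (iii).

The last claim follows from the definition of $R$. Indeed, $W_{j(y)j(y)}$ is within $O(s)$ in $L^1$ of $1$ in class $y$, and of $0$ in the other class. ∎

### A.3 Control of the whole trajectory

We define a diagonal matrix $\Theta$ with block values $\theta_j$, starting from $\Theta=0$. At each iteration put $D=\mathrm{sh}(\Theta)$ and $E=M-D$, and update
$$
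\Theta'=\Theta-h\Gamma,\qquad \Gamma_j=\widehat G_{jj}\ \ (j\ge1),\qquad \Gamma_0=\widehat\beta+\nu_0D_0.
$$
Define $X_\pm$ by
$$
P_\pm=e^{\pm\gamma_d\Theta/2}(I+\gamma_dX_\pm)e^{\pm\gamma_d\Theta/2},
$$
and let $X=(X_+-X_-)/2$ and $Z=(X_++X_-)/2$. With $u_{jl}=\gamma_d(\theta_j+\theta_l)/2$, we have
$$
E_{jl}=\cosh(u_{jl})X_{jl}+\sinh(u_{jl})Z_{jl}. \tag{11}
$$
Finally, put $\vartheta_j=\theta_j-\theta_0$ and $b=s^2\operatorname{tr}M$. The mean margin in class $y$ is $y(M_{j(y)j(y)}+b)$, so $b$ acts as an output bias.

**Proposition A.3.** *There are constants $C_1,C_2,c_0,c_1>0$ such that, at all iterations,*
$$
\|X_\pm\|\le\epsilon,\quad\|X_\pm\|_F\le C_1,\quad|\theta_0|\le C_2/\sqrt d,\quad|\vartheta_j|\le\tau,\quad\Delta(M)\ge c_0. \tag{12}
$$
*The bias satisfies $|b|\le K+1$ and*
$$
b'=b+\tfrac12hds^4\big(p_+-p_-+o(1)\big). \tag{13}
$$
*For every coordinate $j\ge1$ outside the current task,*
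$$
\vartheta_j'=\vartheta_j-h\nu_j\,\mathrm{sh}(\vartheta_j)+O(h\epsilon). \tag{14}
$$
*During task $k$, with the sum taken over the steps already made on that task,*
$$
\vartheta_{2k-1}=\Sigma+o(1),\qquad\vartheta_{2k}=-\Sigma+o(1),\qquad\Sigma=\frac h4\sum(p_++p_-). \tag{15}
$$
*At the end of the task, both coordinates have modulus at least $c_1$.*

*Proof.* The bounds (12) hold initially by Lemma A.1. Assume they hold at all iterations before a given one. We prove them at that iteration, obtaining the other claims along the way. The constants are chosen so that their values in the induction hypothesis affect the conclusions only through vanishing terms. Since $\Theta$ moves by $O(h)$ per step, $\|\Theta\|\le\tau+1$ up to and including the given iteration. Hence (11) gives $\|E\|_*\le C\max_\pm\|X_\pm\|_*$.

*Step 1: the matrices $X_\pm$.* Put $H=\widehat G-\Gamma$, and redefine $g_{jj}=0$ for $j\ge1$. Deleting diagonal entries at most doubles either norm. Lemmas A.1 and A.2 therefore show that $H$ has blocks $g_{jl}E_{jl}$, up to a matrix of norm $O(\epsilon\|E\|_*+\delta)$. They also show that $\|H\|=O(\epsilon)$.

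By (5), $I+\gamma_dX_\pm'=A_\pm(I+\gamma_dX_\pm)A_\pm^\top$, where
$$
A_\pm=e^{\mp\gamma_d\Theta'/2}\Big(I\mp\frac{\gamma_dh}2\widehat G\Big)e^{\pm\gamma_d\Theta/2}=I\mp\frac{\gamma_dh}2e^{\mp\gamma_d\Theta/2}He^{\pm\gamma_d\Theta/2}+O(\gamma_d^2h^2)
$$
in operator norm. Thus, up to a matrix of norm $O(h\|H\|\|X_\pm\|_*+h^2\sqrt d)$,
$$
(X_\pm')_{jl}=(X_\pm)_{jl}\mp h\cosh\big(\gamma_d(\theta_j-\theta_l)/2\big)H_{jl}. \tag{16}
$$
Inserting (11), we obtain
$$
Z'_{jl}=Z_{jl},\qquad X'_{jl}=(1-\alpha_{jl})X_{jl}-\alpha_{jl}\tanh(u_{jl})Z_{jl},\qquad0\le\alpha_{jl}\le Chg_{jl}\le1, \tag{17}
$$
up to errors that are $O(h\delta)$ in operator norm and $O(h\epsilon)$ in Frobenius norm.

Without the errors, (17) does not increase $\max\{\|X_{jl}\|_*,\|Z_{jl}\|_*\}$. There are $O(K/h)$ steps in total, so every block has operator norm $O(K\delta)$. As there are $2K+1$ block rows, $\|X_\pm\|=O(K^2\delta)=o(\epsilon)$.

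For the Frobenius norm, apply the triangle inequality in $\ell_2$ to the array of these blockwise maxima. Its norm is initially bounded by an absolute constant, and it grows by $O(K\epsilon)=o(1)$. This fixes $C_1$.

*Step 2: the bias.* Let $\bar P=(P_++P_-)/2$. By (12), $\operatorname{tr}\bar P=d+O(\sqrt d)$ and $\|\bar P\|_F=O(\sqrt d)$. Taking traces in (5),
$$
\operatorname{tr}M'-\operatorname{tr}M=-h\operatorname{tr}(\widehat G\bar P)+O(h^2d)=-hd\,\big(\widehat\beta+O(\delta)\big).
$$
Since $\delta=o(s^2)$, this proves (13).

In class $y$ the margin has mean $yb+O(1)$ and variance $O(K)$. If $|b|\ge K$, Chebyshev's inequality gives $p_+-p_-=-\operatorname{sign}(b)+o(1)$, so $|b|$ decreases. Each step changes $b$ by $o(1)$, and hence $|b|\le K+1$. Consequently
$$
(d-2K)|D_0|\le|b|/s^2+CK+\sqrt d\,\|E\|_F\le C\sqrt d,
$$
where $C$ depends only on $C_1,\gamma,\tau$. Since $|\theta_0|\le|D_0|$, this fixes $C_2$.

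*Step 3: the task coordinates.* By definition, $\vartheta_j'=\vartheta_j-h(\widehat R_{jj}-\nu_0D_0)$. Outside the current task, Lemma A.2 and $|\theta_0|=O(\delta)$ give (14). Thus, outside its own task, $|\vartheta_j|$ grows by at most $O(K\epsilon)=O(K^{-2})$ in total.

During its own task, $\vartheta_{j(y)}$ changes by $\frac h2(yp_y+o(1))$ per step. Hence $|\vartheta_j|\le\tau/2+o(1)$. Summing (13) over any part of a task gives
$$
h\sum(p_+-p_-)=O\big(K/(ds^4)\big)+o(1)=o(1).
$$
This proves (15).

*Step 4: the lower bounds.* A centered quadratic polynomial $U$ in Gaussian variables satisfies $\mathbb EU^4\le81(\mathbb EU^2)^2$ by hypercontractivity. Hölder's inequality gives $(\mathbb E|U|)^2\ge\mathbb EU^2/81$. Cauchy–Schwarz applied to the negative part of $U$ then gives $\Pr(U\le0)\ge1/324$.

The two mean margins are $\mathrm{sh}(\Sigma)\pm b+o(1)$. While $\mathrm{sh}(\Sigma)\le1/2$, at least one of them is below $1$, so $p_++p_-\ge1/324$. Each task therefore ends with
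$$
\Sigma\ge\min\{\mathrm{sh}^{-1}(1/2),\;hT/1296\}.
$$
This fixes $c_1$ in terms of $\gamma$ and $\tau$.

Suppose at least five tasks have been completed. By (14), the ten coordinates of the last five have each lost only $o(1)$ since they were learned. By Weyl's inequality, $M$ has ten eigenvalues of modulus at least $c_1/2$. Hence $\Delta\ge c_1/2$.

During the first five tasks, (17) and $g_{00}\le Cs^2$ show that $X_{00}$ moves by $o(1)$ in Frobenius norm. By (11) and Lemma A.1, $\|M_{00}\|_F\ge0.4-o(1)$, while $\|M_{00}\|=o(1)$. Hence $\Delta(M)\ge\Delta(M_{00})\ge1/3$. Taking $c_0=\min\{c_1/2,1/3\}$ closes the induction. ∎

## B The limiting equation

### B.1 Uniqueness of the balance point

Put
$$
\varrho(V)=\frac{\Lambda(V)}{\sqrt V},\qquad\chi(\lambda)=\int_0^\lambda\frac{u\,du}{\sqrt{1+\gamma^2u^2}}=\frac{\lambda^2}{1+\sqrt{1+\gamma^2\lambda^2}}.
$$
Equation (4) reads $\kappa(V)V=4\chi(\Lambda(V))$.

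**Lemma B.1.** *The function $\varrho$ is decreasing. Equation (4) has a unique solution $V_*$, and $4\chi(\Lambda(V))-\kappa(V)V$ has the sign of $V_*-V$.*

*Proof.* Put $\alpha=V^{-1/2}$ and substitute $u=\alpha\lambda$ in (2). This gives
$$
\tau=2\int_0^{\varrho}\frac{du}{\sqrt{\alpha^2+\gamma^2u^2}\;Q(u-\alpha)}. \tag{18}
$$
The integrand decreases in $\alpha$, so $\varrho$ increases in $\alpha$.

Let $\zeta=q/Q$. It is classical that $\zeta(u)>u$ and $0<\zeta'<1$ [23]. The same substitution in (3) gives
$$
4\chi(\Lambda)-\kappa V=\frac4\alpha\int_0^{\varrho}\frac{u-\zeta(u-\alpha)}{\sqrt{\alpha^2+\gamma^2u^2}}\,du.
$$
This has the sign of $J(\alpha,\varrho,\gamma/\alpha)$, where $J(\alpha,\varrho,v)$ is the mean of $u-\zeta(u-\alpha)$ under the probability density proportional to $(1+v^2u^2)^{-1/2}$ on $[0,\varrho]$.

The function being averaged is strictly increasing in both $u$ and $\alpha$. Increasing $\varrho$ or decreasing $v$ moves the density upward in the likelihood-ratio order. Hence $J$ is strictly increasing in $\alpha$ and in $\varrho$, and nonincreasing in $v$.

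For fixed $\varrho$ and small $\alpha$, we have $J(\alpha,\varrho,\gamma/\alpha)\le\varrho-\zeta(\varrho-\alpha)<0$. For fixed $\varrho$ and $\alpha\to\infty$, it tends to $\varrho/2>0$. Along the curve (18), $\varrho$ increases with $\alpha$. So along that curve $J$ is continuous, is strictly increasing in $\alpha$, and takes both signs. ∎

### B.2 A maximum principle

The flow of $d\lambda/dc=-\lambda\sqrt{1+\gamma^2\lambda^2}$ is
$$
\mathcal D(\lambda,c)=\frac{\lambda}{\cosh c+\sqrt{1+\gamma^2\lambda^2}\,\sinh c}.
$$
Appendix C will produce solutions of
$$
V(z)=4\int_{-\infty}^z\mathcal D\Big(\Lambda(V(z')),\int_{z'}^z\kappa(V(z''))\,dz''\Big)^2dz',\qquad z\le0. \tag{19}
$$

**Lemma B.2.** *Let $g$ be a smooth, positive, decreasing, log-convex and integrable function on $[0,\infty)$ with $g(0)=1$. Put $\nu=-g'(0)$. There is a function $\pi\ge0$ such that*
$$
g'(v)+\nu g(v)=\int_0^vg(v-a)\pi(a)\,da,\qquad\int_0^\infty\pi=\nu-\Big(\int_0^\infty g\Big)^{-1}.
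$$

*Proof.* Both sides of the first identity vanish at $0$. Its derivative is a Volterra equation of the second kind, which has a unique continuous solution $\pi$. Subtracting $g'(v)/g(v)$ times the identity from its derivative gives
$$
\pi(v)=g(v)(\log g)''(v)+\int_0^vg(v-a)\big[(\log g)'(v)-(\log g)'(v-a)\big]\pi(a)\,da.
$$
The forcing term and the kernel are nonnegative, so $\pi\ge0$ by Picard iteration. Integrating the first identity over $[0,\infty)$ gives the second. ∎

**Lemma B.3 (Maximum principle).** *Let $V$ be a continuous solution of (19) with values in a compact subset of $(0,\infty)$. If $V$ attains its maximum at $0$, then $V(0)\le V_*$. If $V$ attains its minimum at $0$, then $V(0)\ge V_*$.*

*Proof.* *Step 1: change of variables.* On $\{x:e^x>\gamma/2\}$ define
$$
\Upsilon(x)=\big(e^x-\gamma^2e^{-x}/4\big)^{-1},\qquad\psi=4\Upsilon^2.
$$
The function $\Upsilon$ is a decreasing bijection onto $(0,\infty)$, and $\Upsilon'=-\Upsilon\sqrt{1+\gamma^2\Upsilon^2}$. Therefore $\mathcal D(\Upsilon(x),c)=\Upsilon(x+c)$ and $\int_x^\infty\psi=4\chi(\Upsilon(x))$. Also $\psi$ is decreasing and log-convex. Consequently, for $v\ge0$,
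$$
\frac{\psi(x+v)}{\psi(\tilde x+v)}\quad\text{lies between }1\text{ and }\frac{\psi(x)}{\psi(\tilde x)}. \tag{20}
$$

Use $t=\int_0^z\kappa(V)\le0$ as the time variable, and put
$$
x_0(u)=\Upsilon^{-1}\big(\Lambda(V(u))\big),\qquad x(u)=x_0(u)-u,\qquad\bar x=x_0(0),\qquad\mathsf n(du)=\frac{du}{\kappa(V(u))}.
$$
Then (19) becomes
$$
V(t)=\int_{-\infty}^t\psi\big(x(u)+t\big)\,\mathsf n(du). \tag{21}
$$
The function $x$ is continuous, equals $\bar x$ at $0$, and tends to $+\infty$ as $u\to-\infty$. We also have the identity
$$
\frac{\psi(\bar x)}{\psi(x_0(u))}\,V(u)=\frac{\varrho(V(0))^2}{\varrho(V(u))^2}\,V(0). \tag{22}
$$
Since $\varrho$ is decreasing, this quantity is at most $V(0)$ in the case of a maximum. It is at least $V(0)$ in the case of a minimum.

*Step 2: the derivative at $0$.* Apply Lemma B.2 to $g(v)=\psi(\bar x+v)/\psi(\bar x)$. For $x\ge\bar x$, it gives
$$
\psi'(x)=-\nu\psi(x)+\int_0^{x-\bar x}\psi(x-a)\pi(a)\,da.
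$$
For $x<\bar x$, log-convexity gives $\psi'(x)\le-\nu\psi(x)$. For $a>0$, define
$$
U(a)=\int_{\{u:\;x(u)\ge\bar x+a\}}\psi\big(x(u)-a\big)\,\mathsf n(du).
$$
The left derivative of (21) at $0$ is $\psi(\bar x)/\kappa(V(0))+\int\psi'(x(u))\,\mathsf n(du)$. Using the value of $\int\pi$ from Lemma B.2, we obtain
$$
\dot V(0)\le\psi(\bar x)\Big[\frac1{\kappa(V(0))}-\frac{V(0)}{4\chi(\Lambda(V(0)))}\Big]+\int_0^\infty\big(U(a)-V(0)\big)\pi(a)\,da. \tag{23}
$$
Equality holds if $x(u)\ge\bar x$ for all $u$. By Lemma B.1, the bracket has the sign of $V_*-V(0)$.

*Step 3: a maximum.* Fix $a>0$, and let $u_*$ be the largest $u$ with $x(u)=\bar x+a$. Every $u$ in the domain of $U(a)$ satisfies $u\le u_*$. For such $u$, put $v=x(u)-\bar x-a\ge0$. Then
$$
x(u)-a=\bar x+v,\qquad x(u)+u_*=x_0(u_*)+v.
$$
Compare $U(a)$ with (21) at time $u_*$. By (20) and (22),
$$
U(a)\le\max\Big\{1,\frac{\psi(\bar x)}{\psi(x_0(u_*))}\Big\}V(u_*)\le V(0).
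$$
Since $\dot V(0)\ge0$, the bracket in (23) is nonnegative. Hence $V(0)\le V_*$.

*Step 4: a minimum.* We first show that $x(u)\ge\bar x$ for all $u$. Otherwise $x$ attains its minimum at some $u_*$ with $x_0(u_*)\le x(u_*)<\bar x$. Applying (20) with $v=x(u)-x(u_*)$ for $u\le u_*$, and then (22), gives
$$
V(0)\ge\frac{\psi(x(u_*))}{\psi(x_0(u_*))}V(u_*)>\frac{\psi(\bar x)}{\psi(x_0(u_*))}V(u_*)\ge V(0),
$$
a contradiction. So (23) is an equality.

Now fix $a>0$, and let $u_*$ be the smallest $u$ with $x(u)=\bar x+a$. Every $u\le u_*$ lies in the domain of $U(a)$. The comparison of Step 3 therefore gives
$$
U(a)\ge\min\Big\{1,\frac{\psi(\bar x)}{\psi(x_0(u_*))}\Big\}V(u_*)\ge V(0).
$$
Since $\dot V(0)\le0$, the bracket in (23) is nonpositive. Hence $V(0)\ge V_*$. ∎

## C Forgetting Curve: Proof of Theorem 2.1

Existence and uniqueness of $V_*$ are in Lemma B.1. Fix any sequence of realizations in the event of Lemma A.1. Along training, define
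$$
V=2s^4\sum_{j=1}^{2K}\mathrm{sh}(\vartheta_j)^2,
$$
and let $V_k$ be its value after task $k$. By (11) and (12),
$$
\|M\|=O(1),\quad M_{jj}=\mathrm{sh}(\vartheta_j)+o(1)\ \ (j\le 2K),\quad\sqrt2s^2\|M\|_F=\sqrt V+O(s^2),\quad\Delta^2=\|M\|_F^2-O(1). \tag{24}
$$

### C.1 The interference is bounded below

Let $L=\lfloor c_2N\rfloor$ for a small constant $c_2\le1/2$. We claim that whenever $k\ge1$ tasks have been completed, the coordinates of the last $\min\{k,L\}$ of them satisfy $|\vartheta_j|\ge c_1/2$.

As long as the claim holds, Weyl's inequality and $\Delta\ge c_0$ give $\Delta\ge c\sqrt{\min\{k,L\}}$. By Lemma A.2(i) and (14), a coordinate then loses at most
$$
Cs^2\sum_{k=1}^Lk^{-1/2}+o(1)\le C\sqrt{c_2}+o(1)
$$
during the $L$ tasks that follow its own. This is less than $c_1/2$ for small $c_2$, so the claim follows by induction on the iteration.

Hence there is $V_->0$ such that $V\ge V_-$ once $N/2$ tasks have been completed. From then on, (24) and Lemma A.2(i) give $\nu_j=O(s^4)$.

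### C.2 The effect of one task

**Lemma C.1.** *Fix $V_+<\infty$. Uniformly over $k\ge N$ with $V_k\le V_+$, training on task $k+1$ has the following effects.*

*(i) The bias $b$ is $o(1)$ throughout.*

*(ii) The values $\mathrm{sh}(\vartheta_{2k+1})$ and $-\mathrm{sh}(\vartheta_{2k+2})$ end at $\Lambda(V_k)+o(1)$.*

*(iii) Every other $\vartheta_j$ changes by $-s^4\big(\kappa(V_k)+o(1)\big)\mathrm{sh}(\vartheta_j)+O(\epsilon)$.*

*Proof.* Since $\nu_j=O(s^4)$, we have $V=V_k+o(1)$ throughout tasks $k$ and $k+1$. Expanding (6) and using (24) gives, locally uniformly in $\omega$,
$$
\varphi_y(\omega)=\exp\Big(i\omega y\big(M_{j(y)j(y)}+b\big)-\tfrac12\omega^2V_k+o(1)\Big). \tag{25}
$$
Here the cubic remainder is $O(|\omega|^3s^6\|M\|\|M\|_F^2)=O(|\omega|^3s^2)$.

By (8), $|\varphi_y(\omega)|\le(1+c\omega^2)^{-2}$. Thus $\varphi_y$ is within $o(1)$ in $L^1$ of the normal characteristic function in (25). The same holds for $\varphi_y\bar B_j$, since $\bar B_j\to1$ locally uniformly. Put $\lambda=\mathrm{sh}(\Sigma)$. Then (10) and (15) give
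$$
p_y=Q\Big(\frac{\lambda+yb-1}{\sqrt{V_k}}\Big)+o(1),\qquad\frac{\nu_j}{s^4}=\frac1{\sqrt{V_k}}\sum_yq\Big(\frac{\lambda+yb-1}{\sqrt{V_k}}\Big)+o(1). \tag{26}
$$

Fix $b_0>0$. If $|b|\ge b_0$, then by (26) the difference $p_+-p_-$ has the sign of $-b$ and is bounded away from zero. By (13), $|b|$ then decreases by at least $c(b_0)hds^4$ per step. Since $|b|\le K+1$ and $ds^4/K\to\infty$, it falls below $b_0$ within $o(T)$ steps of task $k$. It then stays below $b_0+o(1)$. As $b_0$ is arbitrary, (i) follows.

During task $k+1$, equations (15) and (26) now give
$$
\Sigma=\frac h2\sum Q\Big(\frac{\mathrm{sh}(\Sigma)-1}{\sqrt{V_k}}\Big)+o(1),
$$
where each summand is evaluated at its own step. By Grönwall's inequality, $\mathrm{sh}(\Sigma)$ follows the solution of (2) up to $o(1)$. This proves (ii). It also gives $h\sum\nu_j=s^4(\kappa(V_k)+o(1))$, and summing (14) proves (iii). ∎

### C.3 The interference is bounded above

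For $k\le N+1$, (12) gives $V_k\le C$. The function $\Lambda$ is bounded, while $\kappa(V)V\sim2\tau q(0)\sqrt V$ as $V\to\infty$. Choose $V_+\ge C+1$ so that $4\Lambda(V)^2-2\kappa(V)V\le-1$ on $[V_+-1,V_+]$.

If $k\ge N$ and $V_k\le V_+$, then Lemma C.1 and $\mathrm{sh}'\ge1$ give
$$
|V_{k+1}-V_k|=O(s^4),\qquad V_{k+1}-V_k\le s^4\big(4\Lambda(V_k)^2-2\kappa(V_k)V_k+o(1)\big). \tag{27}
$$
By induction, $V_k\in[V_-,V_+]$ for all $N\le k\le K$.

### C.4 Convergence to the stationary state

Let $\lambda^+_{k,l}$ and $\lambda^-_{k,l}$ be the values of $\mathrm{sh}(\vartheta_{2k-1})$ and $-\mathrm{sh}(\vartheta_{2k})$ after task $l$. They are $O(K^{-2})$ when $l<k$.

Lemma C.1(iii) is an Euler scheme for $d\vartheta/dc=-\mathrm{sh}(\vartheta)$. In the variable $\mathrm{sh}(\vartheta)$, the flow of this equation converges to $\mathcal D$. Hence, for each fixed $A$ and uniformly over $N+1\le k\le l\le k+AN$,
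$$
\lambda^\pm_{k,l}=\mathcal D\Big(\Lambda(V_k),\;\frac1N\sum_{k\le k'<l}\kappa(V_{k'})\Big)+o(1). \tag{28}
$$
Since $\kappa$ is bounded below on $[V_-,V_+]$, we also have, for all $k\le l$,
$$
|\lambda^\pm_{k,l}|\le Ce^{-c(l-k)/N}+O(K^{-2}). \tag{29}
$$

Define
$$
\overline V=\lim_{A\to\infty}\limsup_{d\to\infty}\max_{AN\le k\le K}V_k,\qquad\underline V=\lim_{A\to\infty}\liminf_{d\to\infty}\min_{AN\le k\le K}V_k.
$$
Choose a subsequence and indices $k_d\le K$ such that $k_d/N\to\infty$ and $V_{k_d}\to\overline V$. By (27) and the Arzelà–Ascoli theorem, a further subsequence of the functions $z\mapsto V_{k_d+\lfloor zN\rfloor}$ converges locally uniformly on $(-\infty,0]$. The limit $V(z)$ is continuous and takes values in $[V_-,V_+]$.

We have $V_l=\frac2N\sum_k\big[(\lambda^+_{k,l})^2+(\lambda^-_{k,l})^2\big]$. By (28), this is a Riemann sum for the right side of (19), and (29) controls its tail. Thus $V(z)$ solves (19).

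By the definition of $\overline V$, we have $V(z)\le\overline V=V(0)$. Lemma B.3 gives $\overline V\le V_*$. The same argument at a minimum gives $\underline V\ge V_*$. Therefore $\overline V=\underline V=V_*$.

### C.5 Errors and losses

Equation (4) says that $\kappa(V_*)=4\rho^2/(1+S)$. Put $z=(K-k)/N$. Using (28) for bounded $z$ and (29) for large $z$, we obtain, uniformly in $k\le K$,
$$
\lambda^\pm_{k,K}=\mathcal D\big(\Lambda(V_*),\kappa(V_*)z\big)+o(1)=\sqrt{V_*}\,r(z)+o(1).
$$
The expansion (25) applies to the clusters of every task, and $b=o(1)$. So in either class of task $k$, the margin of $w^{(K)}$ is asymptotically $\mathcal N(\sqrt{V_*}\,r(z),V_*)$, uniformly in $k$. This gives the test error.

The margins have bounded second moments, so also $F_k(w^{(K)})=\ell(r(z))+o(1)$. When $z$ is bounded, $k/N\to\infty$, and the same argument after task $k$ gives $F_k(w^{(k)})=\ell(\rho)+o(1)$.

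Training and test errors differ by at most $\delta$, by Lemma A.1. For the losses, use the identity
$$
\widehat F_k=\widehat{\Pr}(Y<1)+\widehat\beta\operatorname{tr}M+\langle\widehat R,M\rangle
$$
on the data of task $k$, together with its population version. It gives $|\widehat F_k-F_k|\le\delta(1+|b|+\|M\|_F)=o(1)$. This completes the proof. ∎

## D Width, Memory Span and the Linear Loss

### D.1 Proof of Theorem 2.2

We use the function $J$ from the proof of Lemma B.1. In the stationary state, with $\alpha=V_*^{-1/2}$,
$$
J(\alpha,\rho,\gamma/\alpha)=0,\qquad S^2=1+\rho^2(\gamma/\alpha)^2.
$$

(a) Fix $\gamma$. For each $\rho>0$ the first equation has a unique root $\alpha$, and this root decreases in $\rho$. Equation (18) then gives a unique $\tau$, which is strictly increasing in $\rho$. Every $\tau$ arises in this way, by Lemma B.1.

Now fix $\rho$ and take $\gamma_1<\gamma_2$. If $\gamma_2/\alpha_2\le\gamma_1/\alpha_1$, then $\alpha_2>\alpha_1$. The monotonicity of $J$ gives $J(\alpha_2,\rho,\gamma_2/\alpha_2)>0$, a contradiction. So $\gamma/\alpha$, and with it $S$, is strictly increasing in $\gamma$.

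(b) Put $S=1$ in (1).

(c) In (2), $\dot\lambda\ge1/4$ while $\lambda\le1$. Hence $S\ge\gamma\min\{1,\tau/4\}$, which settles the case of fixed $\tau$.

Suppose next that $\rho$ stays in a compact subset of $(0,\infty)$, and that $S$ stays bounded along a sequence $\gamma\to\infty$. Then $\gamma/\alpha$ is bounded and $\alpha\to\infty$. The density defining $J$ stays comparable to the uniform one, and $\zeta(u-\alpha)\to0$ uniformly on $[0,\rho]$. So $J>0$ eventually, a contradiction.

For the inequalities, write $r(z)=\rho/u_S(4\rho^2z)$, where
$$
u_S(x)=\cosh\frac x{1+S}+S\sinh\frac x{1+S}.
$$
Since $v\le\sinh v\le v\cosh v$ for $v\ge0$,
$$
1+\frac{Sx}{1+S}\le u_S(x)\le(1+x)\cosh\frac x{1+S}. \tag{30}
$$
This gives both bounds.

(d) By (a), $S_1<S_2$. The function $g=u_{S_1}-u_{S_2}$ satisfies $g(0)=0$, $g'(0)<0$ and $g(+\infty)=+\infty$. It therefore has a positive zero.

A nontrivial sum of $p$ real exponentials has at most $p-1$ real zeros. If $S_1=1$, then $g$ is a sum of three exponentials, so the positive zero is unique. If $S_1>1$, then $g$ is a sum of four exponentials and $g(-\infty)=-\infty$. It thus has a negative zero, and again the positive zero is unique. ∎

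### D.2 Proof of Corollary 2.3

By Theorem 2.2(a), we may optimize over $\rho>r_0$ in place of $\tau$. Put $x=4\rho^2z_0$. Then $u_S(x)=\rho/r_0$, and
$$
4r_0^2z_0=\frac{x}{u_S(x)^2}.
$$
For $\gamma=0$ this equals $xe^{-x}$, whose maximum is $1/e$.

For every $\gamma$, (30) gives $x\le2u_S(x)$. Hence $4r_0^2z_0\le2r_0/\rho$. This proves the last claim, and shows that large $\rho$ can be ignored uniformly in $\gamma$.

For $\rho$ in a bounded interval $[r_0,\rho_1]$, the value $x$ is bounded and $S\to\infty$ uniformly as $\gamma\to\infty$. By (30), $x\to\rho/r_0-1$ uniformly. The supremum of $4r_0^2z_0$ therefore converges to $\max_{x\ge0}x/(1+x)^2=1/4$. ∎

### D.3 Proof of Proposition 2.4

For the linear loss, $\widehat G$ equals the hinge gradient at $M=0$. By Lemma A.1, during task $k$,
$$
R=-\tfrac12\big(e_{2k-1}e_{2k-1}^\top-e_{2k}e_{2k}^\top\big),\qquad\|\widehat R-R\|_F\le\delta,\qquad|\widehat\beta|\le\delta.
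$$
Use the factorization of Section A.3 with $\Gamma=\widehat\beta I+R$. Then $\Theta$ stays bounded, and its task coordinates end at $\pm\tau/2+o(1)$. Also $\|H\|\le\delta$, so (16) gives $\|X_\pm\|=O(K\delta)$ throughout.

The final matrix therefore satisfies $\|M\|=O(1)$ and $\|M\|_F^2\ge cK$. In particular, $v:=2s^4\|M\|_F^2\to\infty$. Expanding (6) at frequency $\omega/\sqrt v$ shows that $(\Phi-b)/\sqrt v$ is asymptotically standard normal, uniformly over tasks and classes. Hence, uniformly in $k$,
$$
\mathrm{Err}_k(w^{(K)})=\tfrac12Q(b/\sqrt v)+\tfrac12Q(-b/\sqrt v)+o(1)=\tfrac12+o(1).\qquad∎
$$
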